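# The price of unknown risk aversion in parallel state betting games with multiple lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ducuara, Haapasalo, and Takakura expressed the optimal certainty equivalent of a state betting game with $d$ lotteries through multivariate Rényi divergences. Their optimal strategies depend on the gambler's risk-aversion vector. We study how far this dependence can be removed. We take $n$ independent copies of a finite game, all measured before any label is revealed, and ask one strategy to serve a compact set $K$ of admissible risk-aversion vectors. Let $\Delta_n$ be the least worst-case loss in log certainty equivalent, and let $R_K$ be the largest total risk aversion $1+\sum_k(R_k-1)$ in $K$.

In classical theory, $\Delta_n\le\frac d2\log n+O(1)$. In any general probabilistic theory, $\Delta_n\le\frac{d}{2(1-R_K)}\log n+O(1)$ if $R_K<1$. Both coefficients are optimal when $K$ is the closure of its interior, the second already in quantum theory. If $R_K=1$, then $\Delta_n=O(\sqrt n)$. A qubit game attains this order when $d\ge2$ and $K$ contains two distinct rays' initial segments at logarithmic utility, whereas a single lottery always gives $o(\sqrt n)$. If $R_K>1$ and $K$ has at least two points, then *every* non-classical theory has a game in which $\Delta_n$ grows linearly, even with collective measurements. Finally, for any finite family of distinct gamblers with total risk aversions at least one, we construct quantum games in which dividing the systems among the gamblers is arbitrarily close to the best way of measuring.

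## I. Introduction

Kelly [2] showed that mutual information measures what side information is worth to a gambler with logarithmic utility. Bleuler, Lapidoth, and Pfister [3] treated isoelastic utilities, for which Rényi quantities take over this role. Ducuara and Skrzypczyk [4] let the gambler obtain side information by measuring a quantum system. Ducuara, Haapasalo, and Takakura [1] then extended these games to $d$ lotteries and to general probabilistic theories (GPTs). They identified the optimal log certainty equivalent at fair odds with a conditional multivariate Rényi divergence, whose orders are set by the risk-aversion vector $\underline R=(R_1,\dots,R_d)$.

These theorems say that for every $\underline R$ there is an optimal strategy. A stronger theorem would exchange the quantifiers and give one strategy that is nearly optimal for every $\underline R$. An agent needs such a strategy to act for a client whose risk attitude is unknown. A laboratory needs one if it must measure once and supply the outcome to several gamblers.

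There are two reasons to expect the stronger theorem when many copies of the game are played. First, universal codes and portfolios adapt to finitely many unknown parameters at logarithmic cost [5–7]. Second, for a pair of quantum states, one sequence of pinching measurements asymptotically attains the sandwiched Rényi divergences of all orders at least $1/2$ [8]. The outlook of Ref. [1] asks whether techniques based on regularised measurements extend to the conditional multivariate setting.

We show that the stronger theorem holds in classical theory, but that in every other GPT it holds only up to Kelly's level of risk aversion. Beyond that level there are games in which two gamblers cannot both be served with sublinear loss, however close their risk-aversion vectors are. In particular, the conditional quantities of Ref. [1] have in general no asymptotically optimal measurement that is independent of the orders.

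We know of no earlier bounds for this problem. In Refs. [5–7], and in recent work on sequential quantum tests [9], the unknown object is the source or the state. Here the game is known and the utility is not. The closest results on the physical side are Plávala's theorem that every non-classical GPT has incompatible measurements [10], trade-offs for Fisher information [11, 12], and quantum information exclusion and uncertainty relations [13, 14]. Incompatibility alone does not give a loss that is linear in $n$. Indeed, we will see that gamblers who are no more risk averse than Kelly's never suffer one.

### A. Organisation and summary of results

Section II defines the games and the regret. Section III gives universal strategies (Result 1) and lower bounds for them (Result 2). Section IV gives the linear lower bound in every non-classical GPT (Result 3). Section V shows that the conflict between gamblers can be as severe as possible (Result 4). Section VI concludes, and the proofs are in the appendices.

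As an illustration, let $K$ consist of all admissible vectors with total risk aversion in $[a,b]$, where $0<a<b$. The fastest growth of the regret that a fixed game can have is then as follows.

| | Classical theory | Quantum theory |
|---|---|---|
| $b<1$ | $\frac d2\log n$ | $\frac{d}{2(1-b)}\log n$ |
| $b=1$, $d\ge2$ | $\frac d2\log n$ | $\Theta(\sqrt n)$ |
| $b>1$ | $\frac d2\log n$ | $\Theta(n)$ |

## II. Parallel state betting games

### A. Some remarks on notation

Alphabets are finite, logarithms are natural, and PMF means probability mass function. The positive constants $c,C$ may change from line to line and never depend on $n$.

As in Ref. [1], a GPT has a compact convex state space $\Omega$ that spans a finite-dimensional Euclidean space $V$, and a unit effect $u$. All single-system effects are allowed. The GPT is *classical* if $\Omega$ is a simplex.

Let $\mathcal C_n\subset V^{\otimes n}$ be the cone of vectors that are non-negative on all product states. A measurement on $n$ systems is a finite family $\mathsf M=\{m_a\}\subset\mathcal C_n$ with sum $u^{\otimes n}$. A theory need not allow all such families. We assume only that it allows products of single-system measurements, and random choices among them with the choice recorded. In quantum theory the allowed measurements are all POVMs on the $n$ systems.

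### B. Games, gamblers, and regret

A *game* consists of an ensemble $\{p(x),\omega_x\}_{x\in\mathcal X}$ with $p>0$, and positive odds $o^{(1)},\dots,o^{(d)}$. The odds are *fair* if each $p^{(k)}=1/o^{(k)}$ is a PMF. We put $p^{(0)}=p$. A *strategy* $S$ consists of a measurement with outcome $A$ and $d$ conditional PMFs $b^{(k)}(x|a)$, the bets. Postprocessing and private randomness are included in the measurement.

We label a gambler by the vector $s$ with entries $s_k=1-R_k$, and write
$$
t=\sum_{k=1}^ds_k,\qquad R=1-t,\qquad \alpha=\frac1R .
$$
We call $R$ the *total risk aversion*. Primes and indices on $s$ carry over to $t,R,\alpha$. The Rényi orders of Ref. [1] are $\underline\alpha=\alpha\,(1,-s_1,\dots,-s_d)$.

A vector $s$ is *admissible* if either all $s_k\le0$, or all $s_k\ge0$ and $t<1$. These are the conditions of Ref. [1], with $R_k=1$ also permitted in the second case. The log isoelastic certainty equivalent is
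$$
v_s(S)=\frac1t\log\mathbb E\prod_{k=1}^d\big(b^{(k)}(X|A)\,o^{(k)}(X)\big)^{s_k}.
$$
Kelly's gambler is $s=0$. There we read $s_k/t$ as $1/d$. Whenever $t=0$, we read $\frac1t\log\mathbb E[Y^t]$ as $\mathbb E\log Y$.

The *$n$-fold parallel game* has alphabet $\mathcal X^n$, and its prior, states, and odds are products. Its strategies may use collective measurements and arbitrary PMFs on $\mathcal X^n$ as bets.

**Definition 1** (*Price of unknown risk aversion*). Let $K$ be a non-empty compact set of admissible vectors, and let $R_K=\max_{s\in K}R$. In the $n$-fold parallel game, define
$$
\mathrm{Reg}_s(S)=\sup_{S'}v_s(S')-v_s(S),\qquad \Delta_n(K)=\inf_S\sup_{s\in K}\mathrm{Reg}_s(S).
$$

Rescaling an odds function leaves the regret unchanged, so all our examples can be given fair odds.

### C. The value of a measurement

Define the PMFs
$$
p_s(x)\propto p(x)\prod_ko^{(k)}(x)^{s_k},\qquad \pi_s(x)\propto p_s(x)^\alpha .
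$$
For fair odds, $\pi_s\propto\prod_{k=0}^d(p^{(k)})^{\alpha_k}$. With $\tilde b=\prod_k(b^{(k)})^{s_k/t}$, we have
$$
v_s(S)=\frac1t\log\mathbb E_{p_s}\big[\tilde b(X|A)^t\big]+\text{a term independent of }S. \tag{1}
$$
Here $X$ is drawn from $p_s$, and $A$ is obtained by measuring $\omega_X$. Admissibility and the AM–GM inequality give $\sum_x\tilde b(x|a)\le1$. Uniform bets therefore show that $\Delta_n(K)\le n\log|\mathcal X|$.

For a given measurement, it is optimal to bet $b(x|a)\propto p_s(x|a)^\alpha$ in every lottery. This follows from Hölder's inequality, its reverse, or Gibbs' inequality, according to the sign of $t$. The gain over the best value without a measurement is
$$
I_s(\mathsf M)=\frac1t\log\sum_aN_s(m_a),\qquad N_s(m)=\Big(\sum_x\pi_s(x)\langle m,\omega_x\rangle^\alpha\Big)^{1/\alpha}. \tag{2}
$$
This is Sibson's mutual information of order $\alpha$ with prior $\pi_s$ [15]. At $s=0$ it is Shannon's. Whenever $\alpha_0$ is the largest order, it is also the resource measure in Result 4 of Ref. [1], the difference between the conditional and unconditional multivariate Rényi divergences.

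We use the symbols $I_s$ and $N_s$ for the $n$-fold game too. Let $I_s^*$ be the maximum of $I_s$ over single-system measurements. Since $I_s$ is additive on products of measurements, every strategy $S$ with measurement $\mathsf M$ satisfies
$$
\mathrm{Reg}_s(S)\ge nI_s^*-I_s(\mathsf M). \tag{3}
$$

**Proposition 1** (*Additivity for $R\le1$*). If $R\le1$, every measurement on $n$ systems satisfies $I_s(\mathsf M)\le nI_s^*$. Hence repeating an optimal single-copy strategy is optimal in the $n$-fold game.

The proof, which is a standard argument, is in Appendix A. We neither need nor claim additivity for $R>1$.

## III. Universal strategies and their limits

**Result 1** (*Universal strategies*). Fix a GPT, a game with $d$ lotteries, and a set $K$ as in Definition 1.

1. If the GPT is classical, then $\Delta_n(K)\le\frac d2\log n+O(1)$.
2. If $R_K<1$, then $\Delta_n(K)\le\frac{d}{2(1-R_K)}\log n+O(1)$.
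3. If $R_K=1$, then $\Delta_n(K)=O(\sqrt n)$. If also $d=1$, then $\Delta_n(K)=o(\sqrt n)$.

The proof is in Appendix C.1. In classical theory one measurement suits everybody, and dividing the stake among $J$ bets costs at most $\log J$. In a general theory we instead choose one of $J$ strategies at random. This costs at most $(\log J)/(1-R)$ when $R<1$. The bound diverges at Kelly's gambler, and part 3 uses a biased random choice to control the divergence.

Random choice might look wasteful next to a collective quantum measurement. The next result shows that it is optimal in the worst case, apart from a gap for a single lottery at $R_K=1$.

**Result 2** (*Lower bounds*). Let $K$ be as in Definition 1.

1. If $K$ has non-empty interior, there is a classical game with $\Delta_n(K)/\log n\to d/2$.
2. If $K$ is the closure of its interior and $R_K<1$, there is a game on $\lceil d/2\rceil$ qubits with
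$$
\frac{\Delta_n(K)}{\log n}\to\frac{d}{2(1-R_K)} .
$$
3. Let $d\ge2$, and let $\gamma\ne\gamma'$ be probability vectors. If $K$ contains $\tau\gamma$ and $\tau\gamma'$ for all small $\tau>0$, there is a game on the four BB84 qubit states with $\Delta_n(K)\ge\sqrt n/7$ for all large $n$.
4. If $d=1$ and $K$ contains all small $s>0$, there is a qubit game with $\Delta_n(K)\ge c\,n^{1/3}$ for all large $n$.

The proof is in Appendix C.2. Part 1 adapts the usual redundancy bound for parametric families [5, 7] and serves as a baseline. Parts 2–4 bound the right-hand side of Eq. (3). Their lower bounds therefore hold even if each gambler places separate bets after seeing the shared outcome.

Part 3 also exhibits an effect that requires several lotteries. For a fixed $s$, Eq. (1) reduces a game with $d$ lotteries to a game with one. Nevertheless, at $R_K=1$, two lotteries can force a regret of order $\sqrt n$, and one lottery cannot do so in any GPT.

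## IV. Incompatible risk attitudes in general probabilistic theories

When $R>1$, the certainty equivalent is governed by unlucky events, so a random choice of measurement offers little protection. In fact, no measurement resolves the difficulty.

**Result 3** (*Linear regret in every non-classical theory*). Consider a non-classical GPT and any $d\ge1$. Let $s\ne s'$ be admissible, with $\max\{R,R'\}>1$. There are a game with fair odds and a constant $c>0$ such that, for every $n$ and every measurement $\mathsf M$ on $n$ systems,
$$
\max\big\{nI_s^*-I_s(\mathsf M),\ nI_{s'}^*-I_{s'}(\mathsf M)\big\}\ge cn .
$$
In particular, $\Delta_n(\{s,s'\})\ge cn$.

The game and $c$ depend on the GPT and on $s,s'$. The result holds for every composition rule, since the proof uses only that effects are non-negative on product states.

The proof is in Appendix C.3. We choose the odds so that the two gamblers care about different parts of the ensemble. We place all states near one interior state, so that each gambler's gain is approximately a Fisher information. In a non-classical GPT the two Fisher informations can be chosen to have no common optimal measurement. The main step is to show that collective measurements do not remove this conflict.

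Results 1 and 3 together give an exact criterion.

**Corollary 1** (*Threshold for universal state betting*). Fix a GPT and a compact set $K$ of at least two admissible vectors. Every game in the GPT satisfies $\Delta_n(K)=o(n)$ if and only if the GPT is classical or $R_K\le1$.

Thus any two distinct gamblers, one of whom has $R>1$, suffice to characterise classical theory among all GPTs.

## V. Resource-theoretic trade-offs between gamblers

A laboratory serving gamblers $s^{(1)},\dots,s^{(J)}$ can always divide the systems among them. If it measures $n_j$ systems optimally for gambler $j$, it obtains $I_{s^{(j)}}(\mathsf M)\ge n_jI^*_{s^{(j)}}$. For total risk aversions at least one, no better guarantee is possible.

**Result 4** (*Dividing the systems can be optimal*). Let $s^{(1)},\dots,s^{(J)}$, with $J\ge2$, be distinct admissible vectors with total risk aversions at least one. For every $\delta>0$ there is a game with fair odds on $\lfloor J/2\rfloor$ qubits such that all $I^*_{s^{(j)}}$ are positive and
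$$
\sum_{j=1}^J\frac{I_{s^{(j)}}(\mathsf M)}{nI^*_{s^{(j)}}}\le1+\delta
$$
for every $n$ and every measurement $\mathsf M$ on $n$ systems.

The proof is in Appendix C.4. Some gambler receives at most a fraction $(1+\delta)/J$ of the available gain. So, on any infinite set of gamblers with $R\ge1$, no positive fraction of the gain can be guaranteed to all of them in all quantum games. This remains true however small the diameter of the set is.

## VI. Summary and outlook

The optimal values of Ref. [1] can be approached by one strategy, with sublinear loss in every parallel game, in classical theory and for total risk aversions at most one. In all other cases this fails already for two gamblers. For sets $K$ as in Result 2, we also found the exact worst-case logarithmic coefficient below the threshold and, for $d\ge2$, the exact order at the threshold.

Two questions remain open. For one lottery at the threshold, our bounds leave a gap between $n^{1/3}$ and $o(\sqrt n)$. Also, our lower bounds for shared measurements assume that all systems are measured before any label is revealed. They do not cover sequential play in which a measurement may depend on the winners of earlier rounds.

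## Appendix A: Tensorisation

### 1. Measurements as probability measures

Fix $\bar\omega$ in the relative interior of $\Omega$, and put
$$
B=\{m\in\mathcal C_1:\langle m,\bar\omega\rangle=1\}.
$$
This set is compact and convex, and $u$ lies in its relative interior. Its affine functions are the maps $m\mapsto\langle m,y\rangle$.

Given a single-system measurement, place mass $\langle m_a,\bar\omega\rangle$ at $m_a/\langle m_a,\bar\omega\rangle$ for each non-zero effect. This gives a finitely supported probability measure $\nu$ on $B$ with mean $u$. Every such measure arises in this way.

For continuous $f:B\to\mathbb R^k$, the possible values of $\int f\,d\nu$ form a slice of the convex hull of the graph of $f$. They therefore form a compact convex set. In particular, $I_s^*$ is attained. If $f$ is real-valued and $\Theta=\max_\nu\int f\,d\nu$, a supporting hyperplane at $u$ to the concave envelope of $f$ gives a vector $y$ with
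$$
\langle u,y\rangle=0,\qquad f(m)\le\Theta+\langle m,y\rangle\quad(m\in B). \tag{A1}
$$

### 2. Comparison of norms

The following is the tensorisation argument from hypercontractivity [16], applied to effects.

**Lemma 1.** Let $0<\alpha\le\beta$. For ensembles $\{\pi(x),\omega_x\}$ and $\{\pi'(z),\omega'_z\}$, put
$$
N(m)=\|\langle m,\omega_x\rangle\|_{L^\alpha(\pi)},\qquad N'(m)=\|\langle m,\omega'_z\rangle\|_{L^\beta(\pi')}.
$$
Define $N,N'$ on $\mathcal C_n$ using the product ensembles. If $N'\le\lambda N$ on $\mathcal C_1$, then $N'\le\lambda^nN$ on $\mathcal C_n$.

*Proof.* Contracting $m\in\mathcal C_n$ with a state on one system gives an element of $\mathcal C_{n-1}$. Write $\mathbf z=(z_2,\dots,z_n)$ and $g(x,\mathbf z)=\langle m,\omega_x\otimes\omega'_{\mathbf z}\rangle$. Then
$$
N'(m)\le\lambda\big\|\|g\|_{\alpha,x}\big\|_{\beta,\mathbf z}\le\lambda\big\|\|g\|_{\beta,\mathbf z}\big\|_{\alpha,x}\le\lambda^nN(m).
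$$
The three steps use the hypothesis on the first system, Minkowski's inequality with exponent $\beta/\alpha\ge1$, and induction. ∎

*Proof of Proposition 1.* Suppose $R<1$, and put $Q=e^{tI_s^*}$. Equation (A1) with $f=N_s$ gives $N_s(m)\le Q\langle m,\omega_*\rangle$ on $\mathcal C_1$, where $\omega_*=\bar\omega+y/Q$. This vector is normalised and non-negative on $\mathcal C_1$, so it is a state. Lemma 1, with a one-state ensemble and equal exponents, gives $N_s(m)\le Q^n\langle m,\omega_*^{\otimes n}\rangle$. Summing over the effects proves the claim.

For $R=1$ we use the usual argument for accessible information. Independence of the labels gives $I(X^n;A)\le\sum_iI(X_i;A,X_{\ne i})$. The pair $(A,X_{\ne i})$ is the outcome of a measurement on system $i$, so each term is at most $I_0^*$. ∎

### 3. An overlap bound in quantum theory

Consider a quantum game in dimension $D$. Call a gambler $s$ with $0<t<1$ *balanced* if
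$$
Q_s:=\max\{N_s(m):m\ge0,\ \operatorname{Tr}m=D\}
$$
equals $e^{tI_s^*}$. For two balanced gamblers, define
$$
\kappa(s,s')=\max_{m\ge0,\ \operatorname{Tr}m=D}\frac12\Big(\frac{N_s(m)}{Q_s}+\frac{N_{s'}(m)}{Q_{s'}}\Big).
$$

We bound a sum of operators through pairwise overlaps, as is done for monogamy-of-entanglement games [17]. The additional point here is that the overlaps decay exponentially even for correlated bets.

**Lemma 2.** If $s^{(1)},\dots,s^{(J)}$ are balanced, every strategy $S$ in the $n$-fold quantum game satisfies
$$
\sum_j\exp\big(-t^{(j)}\mathrm{Reg}_{s^{(j)}}(S)\big)\le\max_j\sum_l\kappa(s^{(j)},s^{(l)})^n .
$$

*Proof.* Put $E_{s,x}=(D\,\pi_s(x)^R\omega_x/Q_s)^{1/2}$. For a PMF $b$ on $\mathcal X^n$, define the operator
$$
W_s(b)=\sum_{x\in\mathcal X^n}b(x)^{t/2}\,E_{s,x_1}\otimes\dots\otimes E_{s,x_n}\otimes|x\rangle .
$$
It maps the $n$ systems to the $n$ systems together with $n$ label registers. Since $R+t=1$, Hölder's inequality and its equality case give, for $m\ge0$,
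$$
\frac{N_s(m)}{Q_s^n}=\max_b\frac{\operatorname{Tr}[m\,W_s(b)^\dagger W_s(b)]}{D^n}. \tag{A2}
$$
We claim that, for all $b,b'$,
$$
\|W_s(b)W_{s'}(b')^\dagger\|\le\kappa(s,s')^n. \tag{A3}
$$
For $n=1$, this follows from Eq. (A2) and the operator-norm inequality $2\|WW'^\dagger\|\le\|W^\dagger W+W'^\dagger W'\|$ of Bhatia and Kittaneh [18].

For general $n$, factor the two bets in opposite orders:
$$
b(x)=\prod_ib_i(x_i|x_{<i}),\qquad b'(z)=\prod_ib'_i(z_i|z_{>i}).
$$
Let $T_i$ be the following operator, controlled on the label registers other than $i$. When these contain $x_{<i}$ and $z_{>i}$, it applies the single-copy operator
$$
W_s\big(b_i(\cdot|x_{<i})\big)\,W_{s'}\big(b'_i(\cdot|z_{>i})\big)^\dagger
$$
to system $i$ and label register $i$. Then $\|T_i\|\le\kappa(s,s')$, and
$$
\langle x|T_n\cdots T_1|z\rangle=b(x)^{t/2}b'(z)^{t'/2}\bigotimes_iE_{s,x_i}E_{s',z_i}.
$$
Thus $T_n\cdots T_1=W_s(b)W_{s'}(b')^\dagger$, which proves Eq. (A3).

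Now fix an effect $m_a$ of the strategy, and let $W_j$ attain Eq. (A2) for gambler $j$. The operator $\sum_jW_j^\dagger W_j$ has the same norm as the block matrix $[W_jW_l^\dagger]_{j,l}$. By Eq. (A3), this norm is at most $\Lambda=\max_j\sum_l\kappa(s^{(j)},s^{(l)})^n$. Hence
$$
\sum_j\frac{N_{s^{(j)}}(m_a)}{Q_{s^{(j)}}^n}\le\Lambda\,\frac{\operatorname{Tr}m_a}{D^n}.
$$
Sum over $a$ and use Eqs. (2) and (3). ∎

We will also use the following facts. On $k$ qubits there are $2k+1$ traceless, pairwise anticommuting Hermitian unitaries $\Gamma_i$. They satisfy $(r\cdot\Gamma)^2=|r|^2\mathbb 1$. Consequently, if $m\ge0$ and $\operatorname{Tr}m=D$, the *Bloch vector* $r_i=\operatorname{Tr}[m\Gamma_i]/D$ has $|r|\le1$ (see [14]).

## Appendix B: Games with weak signals

First we show that the odds can direct different gamblers to different labels.

**Lemma 3.** Let $s^{(1)},\dots,s^{(J)}$ be distinct admissible vectors. Partition $\mathcal X$ into non-empty blocks $\mathcal X_1,\dots,\mathcal X_J$. There are a prior and fair odds, constant on each block, for which every $\pi_{s^{(j)}}$ is arbitrarily close to the uniform PMF on $\mathcal X_j$.

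*Proof.* The order vectors $\underline\alpha^{(j)}$ are distinct and have coordinate sum one. So the unit vectors $e^{(j)}=\underline\alpha^{(j)}/|\underline\alpha^{(j)}|$ are distinct. For $k=0,\dots,d$, set $p^{(k)}(x)\propto\exp(Te_k^{(j)})$ when $x\in\mathcal X_j$. Then
$$
\pi_{s^{(l)}}(x)\propto\exp\big(T\,e^{(j)}\cdot\underline\alpha^{(l)}\big)\qquad(x\in\mathcal X_j).
$$
By Cauchy–Schwarz, the exponent is uniquely largest at $j=l$. Take $T$ large. ∎

**Lemma 4.** In a non-classical GPT there are functions $\phi,\phi'$ on $B$ such that no measurement maximises both $\int\phi\,d\nu$ and $\int\phi'\,d\nu$. Each can be taken to be a finite sum of terms $\langle m,h\rangle^2$ with $\langle u,h\rangle=0$.

*Proof.* Choose affine coordinates on $B$ with origin $u$, and let $\Sigma_\nu$ be the covariance matrix of $\nu$. The integrals in question are exactly the quantities $\operatorname{Tr}[P\Sigma_\nu]$ with $P\ge0$. Suppose that every two of them have a common maximiser.

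For $0\le P\le\mathbb 1$, the maxima for $P$ and $\mathbb 1-P$ then add up to the maximum of $\operatorname{Tr}\Sigma_\nu$. Therefore every maximiser of the trace maximises $\operatorname{Tr}[P\Sigma_\nu]$ for all $P\ge0$. In particular, it maximises the variance of every affine function.

Choose a maximiser $\nu$ of the trace with the fewest support points $m_0,\dots,m_k$. These points are affinely independent. Otherwise we could vary the weights along an affine dependence. By optimality in both directions the trace would stay constant, and we could continue until a weight vanished.

Since $u$ is interior, some measurement has positive definite covariance. Hence so does $\nu$, and the $m_i$ form an affine basis. Let $\lambda_i$ be their barycentric coordinate functions.

The set $B$ is not a simplex, because the dual of a simplicial cone is simplicial. So $\lambda_j(m)<0$ for some $m\in B$ and some $j$. For small $\eta>0$,
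$$
\nu+\eta\Big(\delta_m-\sum_i\lambda_i(m)\delta_{m_i}\Big)
$$
is a probability measure with mean $u$. It increases the variance of $\lambda_j$ by $\eta(\lambda_j(m)^2-\lambda_j(m))>0$, a contradiction. ∎

A *weak-signal game* has labels $x=(l,\pm)$ and states
$$
\omega_x=\bar\omega+\varepsilon h_x,\qquad h_{(l,\pm)}=\pm h_l,\qquad\langle u,h_l\rangle=0 .
$$
Its prior and odds depend on neither the sign nor the small parameter $\varepsilon>0$. Thus $\sum_x\pi_s(x)h_x=0$ for every $s$. Define
$$
\phi_s(m)=\sum_x\pi_s(x)\langle m,h_x\rangle^2,\qquad F_s(\mathsf M)=\int\phi_s\,d\nu,\qquad F_s^*=\max_{\mathsf M}F_s(\mathsf M).
$$
Taylor expansion gives, for fixed $\beta>0$ and uniformly in $m\in B$,
$$
\|\langle m,\omega_x\rangle\|_{L^\beta(\pi_s)}=1+\frac{\beta-1}2\varepsilon^2\phi_s(m)+O(\varepsilon^3). \tag{B1}
$$
Hence, uniformly over single-system measurements,
$$
I_s(\mathsf M)=\frac\alpha2\varepsilon^2F_s(\mathsf M)+O(\varepsilon^3). \tag{B2}
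$$
Expanding $y\log y$ at $y=1$ gives the same formula, with $\alpha=1$, for the Shannon information with prior $\pi_s$.

The next lemma replaces a collective measurement by one single-system measurement, for several gamblers at once. Its first step follows the idea of Borell's reverse hypercontractivity [19]: raise the order and strengthen the signal.

**Lemma 5.** Fix the prior, odds, and directions of a weak-signal game, and gamblers $s^{(1)},\dots,s^{(J)}$ with $\alpha^{(j)}\le1$. Fix $\beta\in(0,1)$ larger than every $\alpha^{(j)}$ that is below one. There is a constant $C$ with the following property for all small $\varepsilon$. For every $n$ and every measurement $\mathsf M$ on $n$ systems, there is a single-system measurement $\bar{\mathsf M}$ such that
$$
\frac1nI_{s^{(j)}}(\mathsf M)\le\frac{\alpha^{(j)}}{2\beta}\varepsilon^2F_{s^{(j)}}(\bar{\mathsf M})+C\varepsilon^3\qquad\text{for all }j .
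$$

*Proof.* Fix $j$ and abbreviate $s=s^{(j)}$. If $\alpha<1$, put $\varepsilon_j=\varepsilon\sqrt{(1-\alpha)/(1-\beta)}$. If $\alpha=1$, put $\varepsilon_j=\varepsilon$. Let $X_j^n$ be independent labels for the auxiliary ensemble $\{\pi_s(x),\bar\omega+\varepsilon_jh_x\}$, and let $A$ be the outcome of $\mathsf M$ on these states. We claim that
$$
I_s(\mathsf M)\le\frac{\alpha\varepsilon^2}{\beta\varepsilon_j^2}\,I(X_j^n;A)+Cn\varepsilon^3. \tag{B3}
$$

This is immediate for $\alpha=1$. For $\alpha<1$, let $N'$ be the $L^\beta$ quantity of the auxiliary ensemble. By Eq. (B1), $N'$ and $N_s$ agree on $B$ up to $O(\varepsilon^3)$. Lemma 1 gives $N'\le e^{Cn\varepsilon^3}N_s$ on $\mathcal C_n$. Therefore
$$
I_s(\mathsf M)\le\frac{\alpha}{1-\alpha}\Big(-\log\sum_aN'(m_a)+Cn\varepsilon^3\Big).
$$
The term $-\log\sum_aN'(m_a)$ equals $(1-\beta)/\beta$ times Sibson's information of order $\beta$. Sibson's information is non-decreasing in its order [15], so this information is at most $I(X_j^n;A)$. This proves Eq. (B3).

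We now realise all the auxiliary ensembles in one experiment. For each system $i$, draw independent labels $X_{j,i}\sim\pi_{s^{(j)}}$ for $j=1,\dots,J$, and prepare
$$
\bar\omega+\sum_j\varepsilon_jh_{X_{j,i}} .
$$
This is a state for small $\varepsilon$. The perturbations have mean zero, so each pair $(X_j^n,A)$ has the distribution used in Eq. (B3).

Let $\Xi_i$ collect all labels on systems other than $i$. The pair $(A,\Xi_i)$ is the outcome of a measurement $\mathsf M_i$ on system $i$, and $\mathsf M_i$ does not depend on $j$. The chain rule, independence, and the Shannon case of Eq. (B2) give
$$
I(X_j^n;A)\le\sum_iI(X_{j,i};A,\Xi_i)\le\sum_i\Big(\frac{\varepsilon_j^2}2F_{s^{(j)}}(\mathsf M_i)+C\varepsilon^3\Big).
$$
Let $\bar{\mathsf M}$ choose $i$ uniformly, record it, and perform $\mathsf M_i$. Substituting into Eq. (B3) proves the lemma. ∎

## Appendix C: Proofs of main results

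### 1. Proof of Result 1

For each $s'$, fix an optimal single-copy strategy $S_{s'}$ that bets $b_{s'}(x|a)\propto p_{s'}(x|a)^{\alpha'}$ in every lottery. Define
$$
U(s,s')=\frac1t\log\mathbb E_{p_s}\big[b_{s'}(X|A)^t\big],\qquad L(s,s')=U(s,s)-U(s,s')\ge0,
$$
where $A$ is the outcome of the measurement of $S_{s'}$. By Eq. (1), $L(s,s')$ is the single-copy regret of gambler $s$ under $S_{s'}$.

**Part 1.** Let $\mathsf M_0$ be the measurement that identifies the vertices of the simplex. Every measurement on $n$ systems is a postprocessing of $\mathsf M_0^{\otimes n}$. We may therefore use $\mathsf M_0$ in every $S_s$, and $S_s^{\otimes n}$ is optimal for gambler $s$.

With this choice, the formula for $L$ defines a smooth function on $\{t<1\}\times\{t'<1\}$, since the singularity at $t=0$ is removable. This function is non-negative and vanishes on the diagonal. Hence $L(s,s')\le C|s-s'|^2$ on $K\times K$.

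Take an $n^{-1/2}$-net $s^{(1)},\dots,s^{(J)}$ of $K$, with $J=O(n^{d/2})$. In every lottery, bet the average of the PMFs $b_{s^{(j)}}^{\otimes n}$. This average is at least $1/J$ times each of them. The regret is therefore at most $\log J+n\min_jL(s,s^{(j)})\le\frac d2\log n+O(1)$.

**Part 2.** The optimal measurement may now jump as $s$ varies. We use a form of Dudley's argument for approximating convex bodies [20]. For a single-copy strategy $S$ with a common bet $b$, put
$$
\psi_S(s)=\log\mathbb E\Big[b(X|A)^t\prod_ko^{(k)}(X)^{s_k}\Big].
$$
This is convex on the open slab $\{0<t<1\}$, and $\Psi=\sup_S\psi_S$ is finite and convex there. For $s\in K$, the gradient $g_s=\nabla\psi_{S_s}(s)$ is a subgradient of $\Psi$ at $s$. So $g_s$ is bounded on $K$. For $s,s'\in K$, convexity gives
$$
\begin{aligned}
\Psi(s)-\psi_{S_{s'}}(s)&\le\Psi(s)-\Psi(s')-g_{s'}\cdot(s-s')\\
&\le(g_s-g_{s'})\cdot(s-s')\\
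&\le\tfrac14\big|(s+g_s)-(s'+g_{s'})\big|^2 .
\end{aligned}
$$
Choose $J=O(n^{d/2})$ points $s^{(j)}\in K$ whose images form an $n^{-1/2}$-net of the bounded set $\{s+g_s:s\in K\}$. Pick $j$ uniformly and play $S_{s^{(j)}}^{\otimes n}$. The value for gambler $s$ is
$$
\frac1t\log\Big(\frac1J\sum_je^{n\psi_{S_{s^{(j)}}}(s)}\Big)\ge\frac{n\Psi(s)-\frac14-\log J}{t}.
$$
By Proposition 1, the optimal value is $n\Psi(s)/t$. Since $t\ge1-R_K$, the claim follows.

**Part 3.** Enlarge $K$ to a simplex
$$
K_0=\{s:\text{all }s_k\ge0,\ t\le\bar t\},\qquad0<\bar t<1 .
$$
We first show that $U(\cdot,s')$ has first and second derivatives on $K_0$ bounded uniformly in $s'\in K_0$.

Put $\ell=\log b_{s'}(X|A)\le0$. Since $\alpha'\ge1$, we have $b_{s'}(x|a)\ge p_{s'}(x|a)^{\alpha'}$. For $j=1,2,3$, this gives
$$
\mathbb E_{p_{s'}}|\ell|^j\le(\alpha')^j\,|\mathcal X|\max_{0<y\le1}y|\log y|^j\le C .
$$
The ratios $p_s/p_{s'}$ and their first two derivatives in $s$ are uniformly bounded. Now write
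$$
U(s,s')=\int_0^1\frac{\mathbb E_{p_s}[\ell\,e^{\theta t\ell}]}{\mathbb E_{p_s}[e^{\theta t\ell}]}\,d\theta .
$$
Here $e^{\theta t\ell}\le1$, and Jensen's inequality bounds the denominator away from zero. The derivative bounds follow. In particular,
$$
\begin{aligned}
L(s,s')&\le L(s,s')+L(s',s)\\
&=[U(s,s)-U(s',s)]-[U(s,s')-U(s',s')]\le C|s-s'| .
\end{aligned}\tag{C1}
$$

Consider the strategy that plays $S_{s'}^{\otimes n}$ with probability $\lambda_{s'}$. By Proposition 1, its regret is $-\frac1t\log\sum_{s'}\lambda_{s'}e^{-tnL(s,s')}$. Keeping one term, or applying Jensen's inequality, gives respectively
$$
\mathrm{Reg}_s\le nL(s,s')+\frac1t\log\frac1{\lambda_{s'}}\quad(t>0),\qquad
\mathrm{Reg}_s\le n\sum_{s'}\lambda_{s'}L(s,s')\quad(t\ge0). \tag{C2}
$$

Take $h=n^{-1/2}$. On the grid $h\mathbb Z^d\cap K_0$, put $\lambda_{s'}=e^{-t'/h}/Z$. The normalisation satisfies $1\le Z\le(1-e^{-1})^{-d}$.

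If $t\ge h$, round each coordinate of $s$ down to the grid. The first bound in Eq. (C2) is then at most $Cnh+(1+\log Z)/h$. If $t<h$, the second bound is at most $Cn\sum_{s'}\lambda_{s'}(h+t')=O(nh)$. Both are $O(\sqrt n)$.

Now let $d=1$. The second-derivative bound and the identity in Eq. (C1) give
$$
0\le L(s,s')\le(G_s-G_{s'})(s-s'),\qquad G_s=\partial_1U(s,s)+Cs .
$$
So $G$ is bounded and non-decreasing. Put $\eta(y)=G_y-\lim_{z\downarrow0}G_z$, which tends to zero as $y\downarrow0$. For $s,s'>0$ we obtain
$$
L(s,s')\le y\,\eta(y),\qquad y=\max\{s,s'\}. \tag{C3}
$$
This extends to $s=0$ by continuity, because $U(s,s)=\max_{s'}U(s,s')$ is Lipschitz.

Fix $T>1$ and take $h=T/\sqrt n$. Use the grid of positive multiples of $h/T^2$ in $K_0$, with weights $e^{-s'/h}/Z$. Then $Z\le T^2$. For $s\ge h$, the first bound in Eq. (C2) is at most $\sqrt n\,(C+1+2\log T)/T$. For $s<h$, the second is $o(\sqrt n)$ uniformly in $s$, by Eq. (C3) and dominated convergence. Letting $n\to\infty$ and then $T\to\infty$ proves $\Delta_n(K)=o(\sqrt n)$. ∎

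### 2. Proof of Result 2

**Part 1.** Let $\mathcal X=\{0,\dots,d\}$, let $p$ be uniform, let all states be equal, and take $o^{(k)}(i)\propto e^{\delta_{ik}}$. Denote the resulting PMF $\pi_s$ by $w(s)$. Then $y_k:=\log(w_k/w_0)=\alpha s_k$, and $s=y/(1+\sum_ky_k)$. So $s\mapsto w(s)$ is a diffeomorphism from $\{t<1\}$ onto an open set of PMFs.

Fix a large constant $T$. Since $K$ has interior points, it contains $J\ge c(n/\log n)^{d/2}$ vectors $s^{(j)}$ whose PMFs $w(s^{(j)})$ are more than $2T\sqrt{(\log n)/n}$ apart in the maximum norm. Let $\mathcal T_j$ be the set of strings whose empirical PMF is within $T\sqrt{(\log n)/n}$ of $w(s^{(j)})$. These sets are disjoint. By Hoeffding's inequality, $w(s^{(j)})^{\otimes n}(\mathcal T_j^c)\le2(d+1)n^{-2T^2}$.

Given a strategy, put $\bar b=\frac1d\sum_k\mathbb E_A\,b^{(k)}(\cdot|A)$. The outcome $A$ is independent of the labels, and $\tilde b\le\sum_kb^{(k)}$. Equation (1) and Jensen's inequality therefore give
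$$
\mathrm{Reg}_s\ge D_R\big(w(s)^{\otimes n}\,\|\,\bar b\big)-\log d,
$$
where $D_R$ is the Rényi divergence of order $R$.

Some $j$ has $\bar b(\mathcal T_j)\le1/J$. Fix $\rho\in(0,1)$ with $\rho\le\min_KR$. For $s=s^{(j)}$, monotonicity in the order and Hölder's inequality give
$$
D_R\big(w(s)^{\otimes n}\|\bar b\big)\ge\frac1{\rho-1}\log\Big(J^{\rho-1}+\big(2(d+1)n^{-2T^2}\big)^\rho\Big)\ge\log J-O(1),
$$
provided $T$ is large enough. Together with Result 1, this proves part 1.

**Parts 2 and 4.** Fix a simplex $K_0$ as in Appendix C.1. For part 2, choose it to contain $K$. Take anticommuting $\Gamma_0,\dots,\Gamma_d$ on $\lceil d/2\rceil$ qubits. Take a basis $\xi_0,\dots,\xi_d$ of $\mathbb R^{d+1}$ with all inner products $\xi_i\cdot\xi_j$ positive. The game has labels $(i,\pm)$, a uniform prior, and
$$
\omega_{(i,\pm)}=\frac{\mathbb 1\pm\varepsilon\,\xi_i\cdot\Gamma}{D},\qquad o^{(k)}(i,\pm)\propto e^{\delta_{ik}} .
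$$
Thus $\pi_s(i,\pm)=w_i(s)/2$, with $w(s)$ as in part 1.

Put $\chi_\alpha(y)=\frac12[(1+y)^\alpha+(1-y)^\alpha]$. If $m\ge0$ has trace $D$ and Bloch vector $r$, then
$$
N_s(m)=f_s(r):=\Big(\sum_iw_i(s)\chi_\alpha(\varepsilon\,\xi_i\cdot r)\Big)^{1/\alpha}.
$$
For $0<t<1$, this function is even and convex. Its maximum on the unit ball is attained at a unit vector $r$, and the measurement $(\mathbb 1\pm r\cdot\Gamma)/2$ has $\sum_aN_s(m_a)=f_s(r)$. Hence all these gamblers are balanced.

Write
$$
f_s(r)^\alpha=1+\binom\alpha2\varepsilon^2\,\Phi_\varepsilon(r,s).
$$
By the binomial series, $\Phi$ is smooth in $(\varepsilon,r,s)$ for small $\varepsilon$, including at $\varepsilon=0$ and at $\alpha=1$. Moreover,
$$
\Phi_0(r,s)=\sum_iw_i(s)(\xi_i\cdot r)^2 .
$$

The matrix of this quadratic form is similar to the entrywise positive matrix $[(\xi_i\cdot\xi_j)w_j]_{i,j}$. By the Perron–Frobenius theorem, its largest eigenvalue is simple, and the corresponding unit eigenvector $r_s$ can be chosen with all $\xi_i\cdot r_s>0$. If $\xi_i^*$ is the dual basis, the eigenvalue equation gives
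$$
w_i(s)\propto\frac{\xi_i^*\cdot r_s}{\xi_i\cdot r_s}.
$$
So the smooth map $s\mapsto\pm r_s$ into projective space has a smooth left inverse, and it is an embedding.

At $\varepsilon=0$, the maximum on projective space is thus unique and non-degenerate. By compactness and the implicit function theorem, the same holds for small $\varepsilon$, uniformly on $K_0$, and the maximiser changes little in the $C^1$ norm. Fix such an $\varepsilon>0$, and again call the maximiser $r_s$. With distances taken in projective space, we have on $K_0$
$$
\Phi_\varepsilon(r_s,s)-\Phi_\varepsilon(r,s)\ge c\operatorname{dist}(r,r_s)^2,\qquad\operatorname{dist}(r_s,r_{s'})\ge c|s-s'| .
$$
Since $\binom\alpha2\ge t/2$, it follows that $1-f_s(r)/Q_s\ge c\,t\operatorname{dist}(r,r_s)^2$ for unit vectors $r$. By convexity, the maximum defining $\kappa$ is attained at a unit vector. The triangle inequality now gives
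$$
\kappa(s,s')\le1-c\min\{t,t'\}\,|s-s'|^2. \tag{C4}
$$

For part 2, fix $\delta>0$. Since $K$ is the closure of its interior, it contains a ball on which $t\le1-R_K+\delta$. Apply Lemma 2 to the points of $n^{-1/2}\mathbb Z^d$ in this ball. For large $n$ there are $J\ge c_\delta n^{d/2}$ of them, and Eq. (C4) gives
$$
J\,e^{-(1-R_K+\delta)\Delta_n(K)}\le\sum_{z\in\mathbb Z^d}e^{-c|z|^2}<\infty .
$$
Thus $\liminf_n\Delta_n(K)/\log n\ge d/[2(1-R_K+\delta)]$. Let $\delta\to0$ and use Result 1.

For part 4, take $s=\tau$ and $s'=2\tau$, with $\tau=Tn^{-1/3}$. For a large constant $T$, Eq. (C4) gives $\kappa(s,s')^n\le1/2$. Lemma 2 then gives $2e^{-2\tau\Delta_n(K)}\le3/2$, so $\Delta_n(K)\ge cn^{1/3}$.

**Part 3.** Let $\mathsf Z,\mathsf X$ be Pauli matrices. Use the uniform prior on the states
$$
\omega_{(1,\pm)}=\tfrac12(\mathbb 1\pm\mathsf Z),\qquad\omega_{(2,\pm)}=\tfrac12(\mathbb 1\pm\mathsf X).
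$$
Distinct probability vectors are linearly independent, so there is $\zeta\in\mathbb R^d$ with $\zeta\cdot\gamma=1$ and $\zeta\cdot\gamma'=-1$. Choose odds that do not depend on the sign and satisfy $o^{(k)}(1,\pm)/o^{(k)}(2,\pm)=e^{\zeta_k}$.

Let $s=\tau\gamma$ and $s'=\tau\gamma'$ with $0<\tau\le1/2$. Both gamblers have $\alpha=1/(1-\tau)\in(1,2]$. The PMF $\pi_s$ gives weight $w=1/(1+e^{-\alpha\tau})>1/2$ to the first basis, and $\pi_{s'}$ gives weight $w$ to the second.

For $1<\alpha\le2$, all coefficients $\binom\alpha{2j}$ are non-negative. Hence, on $[-1,1]$,
$$
\chi_\alpha(y)\le1+Gy^2,\qquad G=2^{\alpha-1}-1,
$$
with equality at $0$ and $\pm1$. For $m\ge0$ of trace two, this gives
$$
N_s(m)^\alpha\le1+G\big(wr_z^2+(1-w)r_x^2\big).
$$
The same bound holds for $s'$ with $r_z$ and $r_x$ exchanged. Measuring $\mathsf Z$ or $\mathsf X$ shows that both gamblers are balanced, with $Q_s^\alpha=Q_{s'}^\alpha=1+Gw$. By concavity of $y^{1/\alpha}$,
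$$
\kappa(s,s')\le\Big(\frac{1+G/2}{1+Gw}\Big)^{1/\alpha}=1-\frac{\log2}4\tau^2+O(\tau^3).
$$
Take $\tau=3/\sqrt n$. Then $\limsup_n\kappa(s,s')^n\le2^{-9/4}<1/4$. For large $n$, Lemma 2 gives $2e^{-\tau\Delta_n(K)}\le5/4$. Hence $\Delta_n(K)\ge\frac13\log(8/5)\sqrt n\ge\sqrt n/7$. ∎

### 3. Proof of Result 3

Assume $R>1$, so that $\alpha<1$. Take $\phi,\phi'$ from Lemma 4. Form a weak-signal game with two blocks of labels. The first block carries the directions in $\phi$ and the second those in $\phi'$, each with both signs.

By Lemma 3, we can make $\phi_s$ and $\phi_{s'}$ uniformly as close as we wish to fixed positive multiples of $\phi$ and $\phi'$. By the compactness noted in Appendix A.1, we can therefore fix the prior, the odds, and $\eta>0$ so that every single-system measurement satisfies
$$
F_s(\mathsf M)\le F_s^*-\eta\quad\text{or}\quad F_{s'}(\mathsf M)\le F_{s'}^*-\eta. \tag{C5}
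$$

**Case $\alpha'\le1$.** Choose $\beta$ in Lemma 5 so close to one that $(F^*-\eta)/\beta\le F^*-\eta/2$ for both $F^*=F_s^*$ and $F^*=F_{s'}^*$.

Given a measurement $\mathsf M$ on $n$ systems, apply Eq. (C5) to the measurement $\bar{\mathsf M}$ of Lemma 5. If the first alternative holds, Lemma 5 and Eq. (B2) give
$$
nI_s^*-I_s(\mathsf M)\ge n\Big(\frac{\alpha\eta}4\varepsilon^2-C\varepsilon^3\Big).
$$
Otherwise the same bound holds for $s'$. Fixing a small $\varepsilon$ proves the claim.

**Case $\alpha'>1$.** Put $\theta=(1-\alpha)/2$ and $\theta'=(\alpha'-1)/2$. Both are positive, so Eq. (C5) gives
$$
\Theta:=\max_{\mathsf M}\big(\theta F_s(\mathsf M)+\theta'F_{s'}(\mathsf M)\big)<\theta F_s^*+\theta'F_{s'}^*=:\Theta^* .
$$
By Eq. (A1), there is $y$ with $\langle u,y\rangle=0$ and
$$
\theta\phi_s(m)+\theta'\phi_{s'}(m)\le\Theta+\langle m,y\rangle\qquad(m\in B).
$$

We cancel the term $\langle m,y\rangle$ by moving the states at second order. Equation (C5) implies $\pi_s\ne\pi_{s'}$. So there are reals $z_x$ with $\sum_x\pi_s(x)z_x=1$ and $\sum_x\pi_{s'}(x)z_x=0$. Keep the prior and odds, and replace the states by
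$$
\omega_x=\bar\omega+\varepsilon h_x+\varepsilon^2z_x\,y .
$$
These are states for small $\varepsilon$. Uniformly on $B$,
$$
\begin{aligned}
N_s(m)&=1+\varepsilon^2\big(\langle m,y\rangle-\theta\phi_s(m)\big)+O(\varepsilon^3),\\
N_{s'}(m)&=1+\varepsilon^2\theta'\phi_{s'}(m)+O(\varepsilon^3).
\end{aligned}
$$
Hence $N_{s'}\le\exp(\varepsilon^2\Theta+C\varepsilon^3)N_s$ on $\mathcal C_1$. Since $\alpha<\alpha'$, Lemma 1 applies. Summing over the effects of any measurement on $n$ systems, and using $t<0<t'$, we get
$$
|t|\,I_s(\mathsf M)+t'I_{s'}(\mathsf M)\le n\big(\varepsilon^2\Theta+C\varepsilon^3\big).
$$
On the other hand, $\int\langle m,y\rangle\,d\nu=0$ for every single-system measurement. The same expansions therefore give
$$
|t|\,I_s^*+t'I_{s'}^*=\varepsilon^2\Theta^*+O(\varepsilon^3).
$$
For a small fixed $\varepsilon$, it follows that
$$
|t|\big(nI_s^*-I_s(\mathsf M)\big)+t'\big(nI_{s'}^*-I_{s'}(\mathsf M)\big)\ge\tfrac12\,n\varepsilon^2(\Theta^*-\Theta).
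$$
So one of the two differences is at least $cn$. In both cases, Eq. (3) gives the bound on $\Delta_n$. ∎

### 4. Proof of Result 4

Take anticommuting $\Gamma_1,\dots,\Gamma_J$ on $\lfloor J/2\rfloor$ qubits. Consider the weak-signal game with $\bar\omega=\mathbb 1/D$, directions $h_j=\Gamma_j/D$, and blocks $\mathcal X_j=\{(j,+),(j,-)\}$. By Lemma 3, we can arrange that $\pi_{s^{(j)}}(\mathcal X_j)\ge1-\eta$ for all $j$.

Measuring $\Gamma_j$ shows that $F^*_{s^{(j)}}\ge1-\eta$. By Eq. (B2), $I^*_{s^{(j)}}>0$ for small $\varepsilon$. If $m\in B$ has Bloch vector $r$, then $\phi_{s^{(j)}}(m)\le r_j^2+\eta$. Since $|r|\le1$, every single-system measurement $\bar{\mathsf M}$ satisfies
$$
\sum_jF_{s^{(j)}}(\bar{\mathsf M})\le1+J\eta .
$$
Lemma 5 and Eq. (B2) now give, uniformly in $n$ and $\mathsf M$,
$$
\sum_j\frac{I_{s^{(j)}}(\mathsf M)}{nI^*_{s^{(j)}}}\le\frac{1+J\eta}{\beta(1-\eta)}+O(\varepsilon).
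$$
Choose $\eta$ small, then $\beta$ close to one, and finally $\varepsilon$ small. ∎
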